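# Testing nested monotonicity in multimodal traffic networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wynter's algorithm for the multimodal traffic equilibrium problem assumes a strongly nested monotone cost operator, and she suggests checking this assumption approximately on a small subnetwork. We determine how well it can be checked on acyclic networks with two traffic classes. For affine costs the decision problem is coNP-complete, even on parallel arcs, when every proper subnetwork passes and the costs are arc- and class-dependent multiples of one fixed pair of linear functions. For such parallel networks we give a closed formula for the critical coupling below which the property holds at all demands. Testing all subnetworks of $k\ge3$ out of $n$ arcs overestimates it by a worst-case factor $\Theta(n/k)$, although a fully polynomial approximation scheme exists. On general acyclic networks, with uncongested arcs allowed, it is NP-hard to approximate even within a factor $2^n$. Moreover, every condition lying between nested monotonicity and uniqueness of the equilibrium is coNP-hard to recognize. For polynomial costs of any fixed degree at least two, with several origin-destination pairs, the decision problem is complete for the universal theory of the reals.

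**Key words:** multiclass traffic assignment, nested monotonicity, computational complexity

## 1 Introduction

When several classes of vehicles share a network, the travel cost operator is seldom monotone. Wynter (2001), and then Marcotte and Wynter (2004), showed that it may still be *strongly nested monotone* in the sense of Cohen and Chaplais (1988), and built a descent algorithm on this property. For cars and buses, the property requires that the car costs be strongly monotone, and that the bus costs be strongly monotone once the cars have re-equilibrated. The same hypothesis appears in multi-time-scale stochastic approximation (Zeng and Doan, 2024).

A user of these results must know whether the hypothesis holds. Wynter examines it numerically on two-arc networks. In her Remark 4.1 she judges an exact check on a large network to be impractical. She suggests that a small subnetwork gives a good approximate test when the arc costs agree up to additive and multiplicative constants.

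To our knowledge, neither the complexity of the exact test nor the error of the approximate one has been determined. Work on multiclass networks has addressed the computation of an equilibrium. With affine costs, this is polynomial for a fixed number of classes and nodes (Meunier and Pradeau, 2014) and PPAD-hard in general (Klimm and Warode, 2018). The closest recognition results are the coNP-completeness of the P-matrix property (Coxson, 1994) and the hardness of deciding convexity of quartics (Ahmadi et al., 2013). Those concern general matrices and polynomials, whereas a traffic cost depends only on the flows on its own arc. Ordinary monotonicity of affine costs can be tested in polynomial time.

In this paper we answer both questions. Section 2 introduces the model and a three-arc example. Section 3 places the affine problem in coNP, for any number of classes. Section 4 treats parallel arcs, giving the exact criterion, its hardness, the error of the subnetwork test and an approximation scheme. Section 5 rules out efficient approximate tests on general networks, unless P = NP. Section 6 treats polynomial costs, and Section 7 concludes.

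## 2 Difficulties with tests on small subnetworks

Networks are directed and acyclic, with arc set $A$ and $n=|A|$. Each class has fixed demands between one or more origin-destination (OD) pairs, and so has a polytope of feasible arc flows. The costs on an arc depend only on the flows on that arc. In complexity statements, all data are rational and written in binary.

With two classes, $x$ denotes the car flow and $y$ the bus flow. Let $x^*(y)$ be the equilibrium of the cars when $y$ is fixed. The *reduced operator* is
$$T(y)=t^b(x^*(y),y).$$

Sections 4 and 5 use a single OD pair $(o,d)$, with demands $D_c,D_b>0$, and the costs
$$t^c_a=\lambda_a(x_a+y_a)+p_a,\qquad t^b_a=\mu_a(gx_a+y_a)+q_a. \tag{1}$$
The constants are nonnegative, and $g\in(0,1)$ is the *coupling*.

These costs are similar in the sense of Wynter's remark, with multipliers that may depend on the class. Any pair $\alpha x+\beta y$, $\gamma x+\delta y$ with positive coefficients takes this form when buses are counted in car equivalents, with $g=\beta\gamma/(\alpha\delta)$. The condition $g<1$ is the one-arc test: when buses displace cars at constant car cost, the bus cost increases.

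Consider three parallel arcs with
$$g=\tfrac12,\quad \lambda=(1,1,1),\quad \mu=(100,1,1),\quad p=q=0,\quad (D_c,D_b)=(4,14).$$
For $y=(4,0,10)$ and $y'=(3,5,6)$, the car equilibria are $(0,4,0)$ and $(3,1,0)$. Thus $T(y)=(400,2,10)$ and $T(y')=(450,5.5,6)$, and
$$\langle T(y')-T(y),y'-y\rangle=-16.5.$$
The reduced operator is not monotone. Yet Theorem 4.1 will show that every two-arc subnetwork passes, at all demands.

## 3 Nested monotonicity and its certificates

Consider $K$ classes with flows $x^1,\dots,x^K$. We omit the word "strongly" from the name of the property.

**DEFINITION 3.1 (Cohen and Chaplais, 1988).** The operator $t$ is *nested monotone* if the following holds successively for $k=1,\dots,K$. When the classes below $k$ are at their joint equilibrium, the map $x^k\mapsto t^k$ is strongly monotone, uniformly in the flows of the classes above $k$.

The joint equilibrium exists by compactness and is unique by the earlier conditions. In particular, a nested monotone problem has a unique equilibrium in arc flows.

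**DEFINITION 3.2.** For the costs (1), the *critical coupling* $g^*$ is the supremum of the $g\in(0,1)$ for which the network is nested monotone at all positive demands. If there is no such $g$, set $g^*=0$.

By linear programming duality, a class is at equilibrium exactly when each of its OD pairs has node potentials whose reduced arc costs are nonnegative and complementary to its flows. A *pattern* $I$ for the classes below $k$ specifies, for each of their OD pairs and each arc, whether the flow or the reduced cost must vanish.

Let $Z_I$ be the set of feasible flows satisfying the equilibrium conditions of these classes with pattern $I$. For affine costs, $Z_I$ is the projection of a polyhedron of polynomial description size. If it is nonempty, put
$$E_{k,I}=\{v\in\operatorname{span}(Z_I-Z_I):\ v^l=0\text{ for all }l>k\}.$$

**LEMMA 3.3.** *An affine operator with linear part $J$ is nested monotone if and only if the form $v\mapsto\langle (Jv)^k,v^k\rangle$ is positive definite on every $E_{k,I}$.*

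**Proof:** Suppose the operator is nested monotone, and let $0\ne v\in E_{k,I}$. A small positive multiple of $v$ is a difference of two points of $Z_I$. Uniqueness of the lower equilibrium gives $v^k\ne0$, so the form is positive at $v$.

Conversely, there are finitely many patterns, so all the forms are at least $m\|v^k\|^2$ for a common $m>0$. Assume inductively that the conditions below $k$ hold. Fix the flows above $k$ and a segment of feasible flows of class $k$. Each point of the segment, completed by the lower equilibrium, lies in some $Z_I$. For a given $I$, these points form a closed interval. The segment therefore splits into finitely many pieces, on each of which the monotonicity inequality holds with modulus $m$. Dividing each inequality by the length of its piece and adding gives the inequality for the whole segment. ∎

**THEOREM 3.4.** *For affine costs and any number of classes, deciding nested monotonicity is in coNP.*

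**Proof:** A certificate of failure is a pair $(k,I)$. Linear programming gives the affine hull of $Z_I$, and hence a basis of $E_{k,I}$, in polynomial time. Gaussian elimination then decides positive definiteness. ∎

## 4 Nested monotonicity on parallel arcs

In this section the network consists of parallel arcs with costs (1) and $\lambda_a,\mu_a>0$. A *subnetwork* keeps a nonempty subset of the arcs, with their costs.

Define the weight $w_a=1/\mu_a$ and the ratio $r_a=\mu_a/\lambda_a$ of each arc. For nonempty $S\subseteq A$, put
$$W=\sum_{S}w_a,\quad \bar W=\sum_{A\setminus S}w_a,\quad C=\sum_Sw_ar_a,\quad R=\sum_Sw_ar_a^2.$$
Let $\bar r=C/W$ and $V=\sum_Sw_a(r_a-\bar r)^2=R-C^2/W$. Finally, set
$$\sigma(S)=\frac{V}{C^2}\cdot\frac{W\bar W}{W+\bar W},\qquad \sigma=\max_S\sigma(S),\qquad h=\frac{g^2}{4(1-g)}. \tag{2}$$

**THEOREM 4.1 (Exact criterion).** *The network is nested monotone at all positive demands if and only if $h\sigma<1$, that is, if and only if*
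$$g<g^*=\frac{2}{1+\sqrt{1+\sigma}}. \tag{3}$$
*When $p=0$, the same criterion holds at any single pair of demands with $0<D_c<\min_a1/\lambda_a$ and $D_b=\sum_a1/\lambda_a$.*

**Proof:** The car operator is strongly monotone. A pattern is a nonempty set $S$ of arcs with a common, minimal car cost $\pi$, outside which there are no cars. Changes $(u,v,\omega)$ of $(x,y,\pi)$ within this pattern satisfy
$$\sum_a u_a=\sum_a v_a=0,\qquad u_a=0\ \ (a\notin S),\qquad u_a+v_a=\omega w_ar_a\ \ (a\in S). \tag{4}$$
The form of Lemma 3.3 is
$$Q=\sum_a\mu_av_a(gu_a+v_a)=\sum_S\Big[\frac{(1-g)v_a^2}{w_a}+g\omega r_av_a\Big]+\sum_{A\setminus S}\frac{v_a^2}{w_a}.$$

If $\omega=0$, then $Q>0$ unless $u=v=0$. This covers $S=A$, where (4) forces $\omega=0$.

Otherwise $S$ is a proper subset, and we scale to $\omega=1$. The constraints on $v$ become $\sum_Sv_a=C$ and $\sum_{A\setminus S}v_a=-C$. By Cauchy–Schwarz, the minimum of the sum outside $S$ is $C^2/\bar W$. On $S$, write $v_a=w_a(\bar r+s_a)$, where $\sum_Sw_as_a=0$. The sum over $S$ equals
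$$\frac{C^2}{W}+\sum_Sw_a\big[(1-g)s_a^2+g(r_a-\bar r)s_a\big].$$
Its unconstrained minimizer $s_a=-g(r_a-\bar r)/(2(1-g))$ satisfies the constraint. Hence
$$\min Q=C^2\Big(\frac1W+\frac1{\bar W}\Big)-hV,$$
which is positive exactly when $h\sigma(S)<1$. Lemma 3.3 now gives sufficiency.

For necessity, it is enough to realize each proper pattern $S$ strictly, with $x_a>0$ on $S$, $y>0$, and $t^c_a>\pi$ outside $S$. Every small change satisfying (4) is then feasible. Choose $\pi>\max_a p_a$. Take $x_a=y_a=(\pi-p_a)/(2\lambda_a)$ on $S$, take $x_a=0$ and $y_a$ large outside $S$, and let the demands be the resulting totals.

For the fixed demands in the statement, take $\pi=1$. On $S$, put $x_a=D_c/|S|$ and $y_a=1/\lambda_a-x_a$. Outside $S$, put $y_a=1/\lambda_a+D_c/|A\setminus S|$.

Solving $h\sigma<1$ for $g$ gives (3). ∎

Since $\sigma(S)=0$ for singletons and for $S=A$, a network of one or two parallel arcs passes for every $g<1$. The next theorem shows that even the collection of all proper subnetworks does not decide the question.

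**THEOREM 4.2.** *Fix any rational $g\in(0,1)$. Deciding nested monotonicity of a parallel network with costs (1) and $p=q=0$ is coNP-complete. It remains coNP-hard when every proper subnetwork is known to be nested monotone at all demands.*

**Proof:** We reduce from PARTITION (Garey and Johnson, 1979). Given positive integers with sum $2B$, append the integers $2B$ and $5B$. The new list $(b_i)$ has sum $9B$. It has a subset of sum $3B$ exactly when the original list has one of sum $B$.

Create an arc with $\lambda_i=\mu_i=9B/b_i$ for each $i$. These arcs have ratio 1 and total weight 1. Add an arc $0$ with $\lambda_0=1$ and $\mu_0=r>1$, so that $w_0=1/r$. Use the fixed demands of Theorem 4.1.

Put $f(r)=(r-1)^2/(r+1)$ and $\eta=1/(36B^2)$. Choose a rational $r$ with
$$1<hf(r)/8<1+\eta.$$
Bisection finds one in polynomial time, because $f$ increases from 0 to infinity on $[1,\infty)$ and is 1-Lipschitz there.

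If $0\notin S$, then $V=0$. Otherwise let $\theta$ be the weight of $S\setminus\{0\}$. Then $C=1+\theta$ and $VW=w_0\theta(r-1)^2$, so
$$\sigma(S)=f(r)\frac{\theta(1-\theta)}{(1+\theta)^2}=\frac{f(r)}8\Big[1-\Big(\frac{1-3\theta}{1+\theta}\Big)^2\Big].$$
If $\theta=1/3$, then $h\sigma(S)>1$. If not, $|1-3\theta|\ge1/(3B)$, and $h\sigma(S)<(1+\eta)(1-\eta)<1$. The network is therefore nested monotone exactly when no partition exists.

A subnetwork without arc 0 has $\sigma=0$. In any other proper subnetwork, the arcs of ratio 1 have total weight $\tau\le1-1/(9B)$. By (2), passing to this subnetwork multiplies $\sigma(S)$, for $0\in S$, by
$$\frac{(\tau-\theta)(1+w_0)}{(\tau+w_0)(1-\theta)}=1-\frac{(1-\tau)(\theta+w_0)}{(1-\theta)(\tau+w_0)}\le1.$$
For $\theta=1/3$, this factor is at most $1-(1-\tau)/2\le1-\eta$. Hence $h\sigma(S)<1$ in every case. ∎

We next measure the error of Wynter's test. Let $g_k^*$ be the least critical coupling among all subnetworks of at most $k$ arcs. Since (2) is nondecreasing in $\bar W$, we have $g^*\le g_k^*$.

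**THEOREM 4.3 (Error of the subnetwork test).** *For $3\le k\le n$, every network of $n$ parallel arcs satisfies $g_k^*/g^*\le8n/k$, and some network satisfies $g_k^*/g^*\ge n/(3k)$. For $k\le2$, the ratio is unbounded already when $n=3$.*

**Proof:** *Upper bound.* We may assume $\sigma>0$. Let $S$ attain $\sigma$, and put $j=\lfloor k/3\rfloor\ge k/5$. Select three sets of $j$ arcs, taking all available arcs when there are fewer than $j$:

- $H$ consists of the heaviest arcs of $S$. Let $r_H$ be their weighted mean ratio.
- $G$ consists of the arcs of $S\setminus H$ with the largest values of $w_a(r_a-r_H)^2$.
- $O$ consists of the heaviest arcs outside $S$.

Primes refer to the set $S'=H\cup G$ in the subnetwork $H\cup G\cup O$. We have $W'\ge jW/n$, $\bar W'\ge j\bar W/n$ and $C'\le C$. Also,
$$\Sigma:=\sum_{S'}w_a(r_a-r_H)^2\ge\frac jn\sum_Sw_a(r_a-r_H)^2\ge\frac jnV.$$
The weight of $G$ is at most $W'/2$, so Cauchy–Schwarz gives
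$$V'=\Sigma-\frac1{W'}\Big(\sum_Gw_a(r_a-r_H)\Big)^2\ge\frac\Sigma2.$$
Thus $\sigma\le2(n/j)^2\sigma'(S')\le50(n/k)^2\sigma'(S')$. Formula (3) yields $g^*_k/g^*\le\sqrt{50}\,n/k$.

*Lower bound.* Put $m=\lfloor(n-1)/2\rfloor\ge n/4$. Take $m$ *steep* arcs with $(\lambda,\mu)=(s,s^3)$ and one *heavy* arc with $(\lambda,\mu)=(1,1/m)$. The remaining arcs, at least $m$ in number, are *plain*, with $(\lambda,\mu)=(1,1)$. Let $s\to\infty$.

A steep arc contributes $s^{-3}$, $s^{-1}$ and $s$ to $W$, $C$ and $R$, respectively. Taking $S$ to be the steep arcs and the heavy arc gives $\sigma\ge(1-o(1))m^2s/2$.

Now consider a set $S$ in a subnetwork with $i$ steep and $l$ plain arcs, where $i+l\le k$. If $S$ contains only steep arcs, then $V=0$. Otherwise $C\ge1$ and $V\le is+O(1)$. One side of the partition misses the heavy arc, so $\min(W,\bar W)\le l+O(s^{-3})$. Hence
$$\sigma(S)\le ils+O(1)\le k^2s/4+O(1).$$
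By (3), $\liminf g_k^*/g^*\ge\sqrt2\,m/k>n/(3k)$.

Finally, for $n=3$ these networks have $g^*\to0$, while $g_1^*=g_2^*=1$. ∎

A computation involving all the arcs does much better. We use the trimming technique familiar from knapsack problems (Ibarra and Kim, 1975).

**THEOREM 4.4.** *For the networks of this section, $g^*$ can be approximated within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

**Proof:** Formula (2) can be rewritten without subtraction:
$$1+\sigma(S)=\frac{W}{\sum_Aw_a}\Big(1+\frac{\bar WR}{C^2}\Big).$$
Process the arcs one at a time, placing each in $S$ or in its complement, and record the partial sums $(W,\bar W,C,R)$. After each arc, keep one vector in each cell of a geometric grid of ratio $1+\delta/n$, where zero is a separate value of each coordinate. The number of cells is polynomial in the input length and $1/\delta$.

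By induction, every final vector agrees with a retained one within a factor $e^\delta$ in each coordinate. The best retained nonempty set thus gives $1+\sigma$ within a factor $e^{5\delta}$. By (3), taking $\delta=\varepsilon/5$ suffices for $\varepsilon\le1$. ∎

## 5 The limits of testing on general networks

The construction below hides the troublesome arcs behind shortcuts, so that cars reach them only by following a satisfying assignment. The idea is related to the hardness of deciding whether an arc can be critical under interval durations (Chanas and Zieliński, 2002). Here the buses must produce the required costs, and must do so at equilibrium.

**THEOREM 5.1.** *Given a 3-CNF formula $\varphi$, an integer $N\ge2$ in unary and a rational $g_0\in(0,1)$ in binary, one can construct in polynomial time an acyclic network with one OD pair, costs (1) and specified demands. Its graph does not depend on $g_0$, and the following hold.*

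1. *If $\varphi$ is unsatisfiable, the network is nested monotone for every $g\in(0,1)$ and all demands.*
2. *If $\varphi$ is satisfiable, then at the specified demands the network has at least two equilibria for every $g\in[1/N,1)$, and fails to be nested monotone for every $g\in[g_0,1)$.*

**Proof:** Let $\varphi$ have $\ell$ variables and $m$ clauses. Assume that no clause repeats a literal and that one variable occurs in no clause. A satisfiable formula then has at least two satisfying assignments. Put
$$L=2\ell+m,\qquad F=6L,\qquad M=2NF.$$

*The road.* Join $o$ to $d$ by $L$ stages in series. There is first a *choice* stage for each variable, then a *middle* stage for each variable, and finally a stage for each clause. A stage consists of parallel paths called *lanes*, each labelled by a literal. A variable's stage has a lane for each of its two literals, and a clause's stage has a lane for each literal of the clause.

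Each lane alternates *road links* with *shared arcs*, beginning and ending with a road link. A choice lane or clause lane has one shared arc, its *gate*. The shared arcs of a middle lane are $M$ *sensors* followed by one gate.

For each literal $\xi$, add a *shortcut* from the head of its choice gate to the tail of every clause gate labelled $\neg\xi$. Add also a *bypass* from $o$ to $d$.

*The bus lines.* Suppose $\xi$ occurs in $k_\xi$ clauses. Its *line* consists of the shared arcs labelled $\xi$ and the following *bus links*. Every link leaves a shared arc at its head and enters one at its tail.

- One link joins $o$ to the choice gate.
- For each sensor, one link joins the choice gate to it, and one joins it to the middle gate.
- Further links lead from the middle gate through the $k_\xi$ clause gates in order, and a last link leads to $d$.

The line also has a *skip link* from its choice gate to its middle gate. Distinct lines meet only at $o$ and $d$. Every added arc points forward along the road, so the network is acyclic. It has $n=O(NL^2)$ arcs.

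*Costs and demands.* Let $U$ be the least integer satisfying
$$U\ge(2m+5)M,\qquad Ug_0^2>4n(2m+1)F(F+1). \tag{5}$$
The demands are $D_c=1$ and $D_b=\ell F$. The constants are as follows.

| Arc | $\lambda$ | $\mu$ | $p$ | $q$ |
|---|---|---|---|---|
| gate | 1 | 1 | 1 | 0 |
| sensor | $1/M$ | $U$ | 0 | 0 |
| road link | $1/M$ | $1/M$ | 0 | $U$ |
| last link of line $\xi$ | 1 | $1+2(m-k_\xi)$ | $2F$ | 0 |
| other bus link | 1 | 1 | $2F$ | 0 |
| skip link | 1 | 1 | $2F$ | $U$ |
| shortcut | 0 | 0 | 0 | $U$ |
| bypass | 0 | 0 | $F$ | $U$ |

The arcs with zero slopes form a forest, because each clause gate receives only one shortcut. Thus $\sum\lambda_av_a^2$ and $\|v\|_\mu^2:=\sum\mu_av_a^2$ are positive definite on differences of feasible flows. In particular, the car operator is strongly monotone.

*The unsatisfiable case.* Fix any demands and any bus flow. Cars use no bus link or skip link, since the bypass is cheaper. A used car path that contains a sensor must therefore follow one lane through every stage.

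The choice lanes of such a path define an assignment, which falsifies some clause. The path crosses that clause on a lane $\neg\xi$, having earlier taken the choice lane $\xi$. The corresponding shortcut costs 0, and replaces a portion containing a middle gate, of cost at least 1. This contradicts equilibrium. Cars therefore use only arcs with $\lambda_a=\mu_a$.

Let $v=y-y'$ and $u=x^*(y)-x^*(y')$. Adding the two variational inequalities of the cars gives
$$\sum\mu_au_a(u_a+v_a)=\sum\lambda_au_a(u_a+v_a)\le0.$$
Hence $\|u\|_\mu\le\|v\|_\mu$, and
$$\langle T(y)-T(y'),v\rangle=\sum\mu_av_a(gu_a+v_a)\ge(1-g)\|v\|_\mu^2. \tag{6}$$
This proves the first assertion.

*The satisfiable case.* For a satisfying assignment $\alpha$, let $x^\alpha$ split the cars equally among the true lanes of each stage. Suppose $y$ sends $F$ buses through each false line, in any manner. We claim that $x^*(y)=x^\alpha$.

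True lanes carry no buses, and each costs a car at most 5. All paths consisting of true lanes have the same cost, at most $5L<F$. Every other path uses the bypass, a bus link, a skip link or a false gate, and so costs at least $F$. In particular, a shortcut is preceded and followed by gates with opposite labels, one of which is false. This proves the claim.

Now split the buses of each false line equally among its sensors. These routes carry no cars, and all have cost
$$(2m+4)F+\frac{(U+2)F}{M}\le(2m+5)F+\frac U{2N}\le\frac UN.$$
Every other path contains an arc with $q_a=U$ or a sensor carrying one unit of cars. It costs a bus at least $gU$. For $g\ge1/N$, each satisfying assignment thus gives an equilibrium, and distinct assignments give distinct car flows.

It remains to treat $g\ge g_0$. Take satisfying assignments $\alpha,\alpha'$ and a literal $\xi$ that is false under $\alpha$ and true under $\alpha'$. Let $y,y'$ load the respective false lines through their skip links, with one exception: $y$ sends $g/2$ buses of line $\xi$ through one sensor $e$.

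By the claim, $u_e=-1$, while $v_e=g/2$. This sensor contributes $-Ug^2/4$ to $\sum\mu_av_a(gu_a+v_a)$. The other sensors contribute zero, and each remaining arc contributes at most $(2m+1)F(F+1)$. By (5), the sum is negative. ∎

**COROLLARY 5.2.** *Consider acyclic networks with one OD pair and costs (1).*

1. *For every constant $c$, approximating $g^*$ within a factor $2^{n^c}$ is NP-hard.*
2. *Fix a rational $g\in(0,1)$. Any property that follows from nested monotonicity and implies uniqueness of the equilibrium is coNP-hard to decide, even with data in unary.*

**Proof:** For the first assertion, take $N=2$ and $g_0=2^{-n^{c+1}}$, with $c$ a positive integer. Then $g^*=1$ or $g^*\le g_0$, according as $\varphi$ is unsatisfiable or satisfiable.

For the second, take $N=\lceil1/g\rceil$ and $g_0=g$. All numerators and denominators are polynomially bounded, and the property holds exactly when $\varphi$ is unsatisfiable. ∎

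**REMARK 5.3.** At the specified demands, uncongested arcs are unnecessary. Give the shortcuts and the bypass $\lambda=\mu=1/(2+2\ell F)$. Their car costs rise by at most $1/2$, which preserves every comparison in the proof. The second assertion of Corollary 5.2 therefore also holds with all slopes positive.

## 6 Polynomial cost operators

Wynter's examples of nested monotone costs are nonlinear. For polynomial costs, the exact test lies outside coNP unless $\mathrm{NP}=\exists\mathbb R$. Here $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ is the class of their complements.

We use two known facts.

- **(a)** Deciding whether integer polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete (Schaefer, 2013).
- **(b)** Let a subset of $\mathbb R$ be defined by an existential formula with integer polynomials of bounded degree. For some $P$ polynomial in the length of the formula, its nonzero boundary points exceed $a_P=2^{1-2^P}$ in absolute value. This follows from the quantifier elimination bounds of Renegar (1992) and Cauchy's root bound.

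The number $a_P$ is defined by the short recursion $a_0=1$, $a_i=a_{i-1}^2/2$. This use of repeated squaring is standard; see Schaefer and Štefankovič (2017).

**THEOREM 6.1.** *For two classes, several OD pairs and polynomial arc costs with any fixed degree bound of at least two, deciding nested monotonicity is $\forall\mathbb R$-complete. It is hard already for quadratic costs with nonnegative coefficients.*

**Proof:** *Membership.* For each of the two conditions of Definition 3.1, consider the set of moduli for which the monotonicity inequality is violated somewhere. This set is closed upwards. It has an existential definition, in which node potentials describe $x^*$. By (b), the condition fails exactly when it fails with modulus $a_P$. Failure of nested monotonicity is thus an existential sentence of polynomial length.

*An intermediate problem.* Start from (a). A slack variable and an affine change of coordinates give quadratic equations $e_j(z)=0$ on a unit cube. Replace each mixed product $z_iz_k$ by $2w^2-(z_i^2+z_k^2)/2$, adding a variable $w\in[0,1]$ and the equation $2w=z_i+z_k$. All the $e_j$ are now separable.

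By (b), choose $P$ so that $\sum_j|e_j|>a_P$ throughout the cube if there is no common zero. Introduce $s,\tau_1,\dots,\tau_P\in[0,1]$, put $\tau_0=1$, and set
$$H=(1-s)+\sum_j|e_j|+\sum_{i=1}^P(\tau_i-\tau_{i-1}^2/2)^++(2s-\tau_P)^+.$$

Suppose $H<1$ at some point. The terms after the first then sum to less than $s$. Since $\tau\mapsto\tau^2/2$ is increasing and 1-Lipschitz on $[0,1]$, induction gives
$$\tau_P\le a_P+\sum_i(\tau_i-\tau_{i-1}^2/2)^+.$$
Consequently $2s<a_P+s$. Thus $\sum_j|e_j|<s<a_P$, and a common zero exists.

Conversely, given a common zero, take $\tau_i=a_i$ and $s=a_P/2$. Call this the *witness point*.

Rename all variables $z_1,\dots,z_\nu$. Using $|e|=e^++(-e)^+$, write $H=\sum_{j=1}^Jh_j^+$, with each $h_j$ a separable quadratic. If there is no common zero, $H\ge1$ everywhere. At a witness point, one $h_j$ equals $1-s$, with $s>0$, and all the others vanish.

*The network.* Take node-disjoint arcs $(j,i)$ for $0\le j\le J$ and $0\le i\le\nu$. Join the arcs of each row $j$, in order of $i$, into an $o$–$d$ path. Join the arcs of each column $i$, in order of $j$, into an $o_i$–$d_i$ path. Add a direct arc from $o_i$ to $d_i$.

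There is one unit of car demand on $(o,d)$, and one unit of bus demand on each $(o_i,d_i)$. No path returns to an earlier column, so each bus pair has exactly two paths. Let $z_i\in[0,1]$ be the bus flow on column $i$.

Let $\Psi=\kappa\big(1+\sum_{i\ge1}(z_i+z_i^2)\big)$, where $\kappa$ bounds the absolute values of the coefficients of the $h_j$. Cars pay $x_a$ on the first link of each row and nothing on its other links. On the arcs $(j,i)$ they pay quadratics in $y_a$, chosen to total $\Psi+z_0$ on row 0 and $\Psi-h_j$ on each row $j\ge1$. These quadratics can be taken with nonnegative coefficients.

On column links and direct arcs, cars pay $x_a$ plus a constant exceeding every possible row cost. They therefore use only rows. The arcs of zero car slope form a tree, so the car operator is strongly monotone. The equilibrium row flows sum to 1 and have the form
$$x_0=(\pi-z_0)^+,\qquad x_j=(\pi+h_j)^+\quad(j\ge1).$$
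Buses pay $y_a$ on every arc, and an additional $(4J+9)x_a$ on the arc $(0,0)$.

Suppose $H\ge1$ everywhere. Then $x_0=0$, because $x_0>0$ would give $\pi>0$ and $\sum_{j\ge1}x_j\ge1$. Thus $T(y)=y$, and the network is nested monotone.

Otherwise, fix a witness point and vary $z_0\in[0,s/J]$. Then $x_0=(s-Jz_0)/(J+1)$. A change $\zeta\ne0$ in $z_0$ alters the bus flow on $2J+4$ arcs, and gives
$$\langle\Delta T,\Delta y\rangle=\Big(2J+4-\frac{(4J+9)J}{J+1}\Big)\zeta^2<0.$$
The network is not nested monotone. ∎

## 7 Conclusions

Wynter's doubt about exact testing is confirmed: the two-class problem is coNP-complete for affine costs and $\forall\mathbb R$-complete for quadratic ones. Her subnetwork test is unreliable when the multipliers depend on the class. That dependence matters, since the argument leading to (6) shows that the costs (1) are nested monotone on every network when $\lambda_a=\mu_a>0$ throughout.

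On parallel arcs with costs (1), Theorem 4.4 provides an efficient replacement for the subnetwork test. On general networks, Corollary 5.2 limits any improvement of the hypothesis itself. Unless P = NP, an efficiently checkable condition must either exclude some nested monotone networks or admit some with several equilibria. We leave open whether the approximation scheme extends to series-parallel networks.

## References

- A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis (2013). NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming* 137.
- S. Chanas and P. Zieliński (2002). The computational complexity of the criticality problems in a network with interval activity times. *European Journal of Operational Research* 136.
- G. Cohen and F. Chaplais (1988). Nested monotony for variational inequalities over product of spaces and convergence of iterative algorithms. *Journal of Optimization Theory and Applications* 59, 369–390.
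- G. E. Coxson (1994). The P-matrix problem is co-NP-complete. *Mathematical Programming* 64.
- M. R. Garey and D. S. Johnson (1979). *Computers and Intractability*. Freeman.
- O. H. Ibarra and C. E. Kim (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22.
- M. Klimm and P. Warode (2018). Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. arXiv:1811.08354.
- P. Marcotte and L. Wynter (2004). A new look at the multiclass network equilibrium problem. *Transportation Science* 38, 282–292.
- F. Meunier and T. Pradeau (2014). Computing solutions of the multiclass network equilibrium problem with affine cost functions. arXiv:1412.6496.
- J. Renegar (1992). On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation* 13.
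- M. Schaefer (2013). Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*. Springer.
- M. Schaefer and D. Štefankovič (2017). Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems* 60.
- L. Wynter (2001). A convergent algorithm for the multimodal traffic equilibrium problem. INRIA Research Report RR-4125.
- S. Zeng and T. T. Doan (2024). Accelerated multi-time-scale stochastic approximation: optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767.
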